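# Minimax simultaneous inference for subgroup-specific causal effects in stepped-wedge cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup effects in stepped-wedge cluster-randomized trials can be averaged over individuals or over clusters. We show that this choice determines how large a subgroup search a trial can support. We consider $I$ independent, identically distributed clusters, a fixed number of periods, bounded outcomes and cluster-period sizes of order $N$. Subgroups come from a class of Vapnik–Chervonenkis dimension $V$ and have prevalence bounded away from zero.

For individual-average effects, the minimax simultaneous error is of order $\{\min(V,\kappa+V/N)/I\}^{1/2}\wedge1$. Here individuals are independent given latent cluster characteristics, and $\kappa$ measures between-cluster variation in case mix. For cluster-average effects with $\kappa\ge2$, larger clusters do not improve the worst-case rate and can make it worse. Every fixed class has rate $\{g(N)/I\}^{1/2}\wedge1$, where $g(N)$ is $1$, $\log\log N$ or $\log N$ according to an explicit combinatorial criterion.

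With unrestricted case mix, letting $I$ and then $N$ grow, we also find the sharp constant in the limit superior of the minimax critical value. For subgroups defined by linear scores in $d\ge2$ covariates, this critical value is asymptotic to $(2\lfloor d/2\rfloor\log N)^{1/2}$.

**Keywords:** estimands · minimax risk · post-selection inference · stepped-wedge designs · subgroup analysis

## 1 Introduction

### 1.1 Background

In a stepped-wedge cluster-randomized trial (SW-CRT), clusters adopt an intervention at randomly assigned times. An estimand for such a trial must say whether individuals or clusters count equally (Kahan et al., 2023; Chen and Li, 2025). Liu et al. (2026) carried this distinction to subgroups. Their individual-average estimands pool the members of a subgroup. Their cluster-average estimands first average over the members in each cluster or cluster-period, and then weight the nonempty units equally. They prove root-$I$ consistency for a pre-specified subgroup and recommend flexible Bayesian working models when several subgroups are of interest.

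Flexible models invite a search over cut-points, risk scores and trees. If any subgroup may be reported after the data are seen, error bounds must hold for all candidates at once (Berk et al., 2013). With $n$ independent individuals, searching a class of Vapnik–Chervonenkis (VC) dimension $V$ costs an error of order $(V/n)^{1/2}$. A cluster trial has two sample sizes. The trauma trial reanalyzed by Liu et al. had 635 patients but only 25 centers, so it matters greatly which number pays for the search.

### 1.2 Objectives and contributions

Minimax theory for subgroup selection is available for independent individuals (Kitagawa and Tetenov, 2018; Reeve et al., 2023). Davezies et al. (2021) give uniform limit theorems for clustered data, and Li et al. (2026) compare learners of individualized effects in cluster trials. The closest mathematical precedent is in multiple-instance learning. Sabato and Tishby (2012) showed that passing from points to bags of $N$ points multiplies VC dimension by at most order $\log N$, and that half-spaces attain this order. Their bound does not identify which classes incur the logarithm, or its sharp coefficient.

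We obtain three results under the assumptions of Section 2.

1. Theorem 1 gives the minimax simultaneous rate for individual-average effects, for every VC class. When the case-mix index is bounded, a class of dimension $V=O(N)$ can be searched at the rate for a single subgroup, even if $V$ far exceeds $I$.
2. Theorem 2 shows that cluster-average effects have no such property once the case-mix index may reach 2. It also classifies all VC classes into three regimes of dependence on $N$.
3. Theorem 3 finds the leading constant of the minimax critical value in the two regimes that grow with $N$, with unrestricted case mix and with $I\to\infty$ first. In general this is a limit superior, and in our examples it is a limit.

Section 2 defines the estimands and the estimator. Section 3 states the theorems, Section 4 applies them to common subgroup classes, and Section 5 discusses their scope. The appendices contain the proofs.

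## 2 Causal effect estimands and model-assisted estimation

### 2.1 Notation and setup

There are $I$ clusters and $J\ge3$ periods. The index $j$ runs over the $T=J-2$ roll-out periods $2,\dots,J-1$, and we omit the cluster index when describing a generic cluster. In period $j$ the cluster has treatment status $Z_j$ and $N_j$ individuals. Individual $k$ has a baseline covariate $X_{jk}$ in a standard Borel space $\mathcal X$ and potential outcomes $Y_{jk}(0),Y_{jk}(1)$.

As in Liu et al. (2026), there is no anticipation, no dependence on treatment duration and no interference between clusters. We observe $Y_{jk}=Y_{jk}(Z_j)$.

**Assumption 1.** Clusters are independent and identically distributed. The adoption time has a known law and is independent of all cluster characteristics and potential outcomes, with $\pi_j=P(Z_j=1)\in(0,1)$. Also $|Y_{jk}(z)|\le1$ and $N/B\le N_j\le N$ for a fixed $B\ge1$.

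**Assumption 2 (case-mix index).** There is a cluster characteristic $U$, possibly unobserved, that determines the sizes. Within each period, the triples $\{X_{jk},Y_{jk}(0),Y_{jk}(1)\}$ are independent given $U$. The case mix $\mu_{U,j}=N_j^{-1}\sum_kP(X_{jk}\in\cdot\mid U)$ and its mean $\mu_j$ satisfy
$$
\mathbb E\int (d\mu_{U,j}/d\mu_j)^2\,d\mu_j\le\kappa .
$$

Let $\mathcal P(N,\kappa)$ be the set of laws satisfying both assumptions, and let $\mathcal P(N,\infty)$ require only Assumption 1.

Assumption 2 allows arbitrary cluster-specific response functions and arbitrary dependence across periods. A common case mix gives $\kappa=1$. A case mix that takes at most $q$ values satisfies the bound with $\kappa=q$, because a value of probability $\lambda$ has density at most $1/\lambda$.

### 2.2 Subgroup-specific causal estimands

A subgroup is a measurable set $S\subset\mathcal X$. Write $N_j(S)=\sum_k\mathbb I(X_{jk}\in S)$. The estimands have the form
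$$
\Delta(S)=\frac{\mathbb E\sum_{j,k}\omega_{jk}(S)\{Y_{jk}(1)-Y_{jk}(0)\}}{\mathbb E\sum_{j,k}\omega_{jk}(S)} .
$$
Non-members have weight zero. Members have the following weights.

| Type | Estimand | Weight of a member |
|---|---|---|
| Linear | horizontal individual-average (h-iATE) | $1/N$ |
| Linear | vertical individual-average (v-iATE) | $1/\mathbb EN_j(S)$ |
| Linear | restricted cluster-average | $1/\sum_{j'}N_{j'}$ or $1/N_j$ |
| Renormalized | horizontal cluster-average (h-cATE) | $1/\sum_{j'}N_{j'}(S)$ |
| Renormalized | vertical cluster-average (v-cATE) | $1/N_j(S)$ |

Up to scaling, all rows except the third are from Liu et al. (2026). The third row keeps the weights of the overall cluster-average effect and restricts them to $S$. "Cluster-average" without qualification will mean the h-cATE or v-cATE.

The restricted version has a simple justification. Suppose the weights depend only on covariates and sizes, and that $\Delta(S)=\Delta(S^c)=0$ implies $\Delta(\mathcal X)=0$ for every outcome law. These three quantities are linear functionals of the individual effects, so the last is a linear combination of the first two. The weights for $S$ must therefore be proportional to the overall weights restricted to $S$.

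### 2.3 Model-robust estimation and simultaneous risk

Let $m_{jk}(z)=m(j,z,X_{jk},N_j)\in[-1,1]$ be a fixed working prediction, possibly zero. Define
$$
\psi_{jk}=m_{jk}(1)-m_{jk}(0)+\Big(\frac{Z_j}{\pi_j}-\frac{1-Z_j}{1-\pi_j}\Big)\{Y_{jk}-m_{jk}(Z_j)\},
$$
$$
F_S=\sum_{j,k}\omega_{jk}(S)\psi_{jk},\qquad D_S=\sum_{j,k}\omega_{jk}(S).
$$
Randomization gives $\Delta(S)=PF_S/PD_S$ for every $m$, where $Pf$ denotes expectation.

Write $\mathbb P_I$ for the average over clusters. Our estimator $\widehat\Delta(S)$ is $\mathbb P_IF_S/\mathbb P_ID_S$ truncated to $[-2,2]$, with $0/0=0$. This is model-robust standardization with known randomization probabilities. For the v-iATE, we average the $T$ single-period h-iATE estimators.

Fix a class $\mathcal S$ of VC dimension $1\le V<\infty$. We take it to be countable; in the examples, rational parameters give the same traces on finite sets. Fix $p\in(0,1/2]$, and let $\mathcal S_P$ consist of the $S\in\mathcal S$ with $\mathbb E\{N_j(S)/N_j\}\ge p$ for every $j$. The minimax simultaneous risk is
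$$
R=\inf_{\widetilde\Delta}\ \sup_{P\in\mathcal P(N,\kappa)}\mathbb E\sup_{S\in\mathcal S_P}|\widetilde\Delta(S)-\Delta(S)|,
$$
where the infimum is over all estimators and an empty supremum is zero.

Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on the design, $B$, $p$, and the quantities $\gamma,\sigma_0$ introduced below.

## 3 Simultaneous inference for weighted estimands

### 3.1 Linear estimands

**Theorem 1.** *For each linear estimand, every class $\mathcal S$, all $I,N\ge1$ and all $\kappa\in[1,\infty]$,*
$$
R\asymp 1\wedge\sqrt{\frac{\min\{V,\ \kappa+V/N\}}{I}},
$$
*and $\widehat\Delta$ attains this rate.*

Thus individuals pay for the complexity of the class, and clusters pay for variation in case mix. A similar separation of two sampling levels occurs in functional data analysis (Cai and Yuan, 2011).

The rate is available for inference without knowing $\kappa$ or verifying Assumption 2. We use the Rademacher bound of Bartlett and Mendelson (2002). Let $b$ be a design constant bounding $|F_S|+2D_S$, let $\xi_i$ be independent fair signs, and fix $\gamma\in(0,1)$. Put
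$$
\widehat r=2\,\mathbb E_\xi\sup_{S\in\mathcal S,\,|t|\le2}\Big|\frac1I\sum_{i}\xi_i(F_{iS}-tD_{iS})\Big|+3b\sqrt{\frac{2\log(1/\gamma)}I}.
$$

**Corollary 1.** *Consider the h-iATE or a restricted cluster-average effect. Under Assumption 1, with probability at least $1-\gamma$,*
$$
|\widehat\Delta(S)-\Delta(S)|\le\widehat r/\mathbb P_ID_S\quad\text{for all }S\in\mathcal S\text{ with }\mathbb P_ID_S>0 .
$$
*On $\mathcal P(N,\kappa)$, $\mathbb E\widehat r\lesssim\{\min(V,\kappa+V/N)/I\}^{1/2}$.*

### 3.2 Cluster-average estimands

For cluster-average effects, VC dimension alone no longer determines the rate. Consider points $x_0,\dots,x_n$ and sets $S_1,\dots,S_n\in\mathcal S$ such that $x_0,x_v\in S_v$ for every $v\geq1$. We call $x_0$ the *anchor*. The configuration is

- a *ladder* of length $n$ if $x_l\notin S_v$ whenever $1\le l<v$;
- a *star* of length $n$ if $x_l\notin S_v$ whenever $l\notin\{0,v\}$.

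Let $h$ and $s$ be the suprema of the lengths of ladders and stars, so $1\le s\le h\le\infty$. These are anchored, one-sided versions of the eluder dimension (Russo and Van Roy, 2013) and the star number (Hanneke and Yang, 2015), respectively. Set
$$
W=\min\{h,\ s(1+\log N),\ N\}.
$$

We also need products of stars. A *$q$-fold star of width $n$* consists of distinct points $x_0$ and $x_{a,l}$, for $a\le q$ and $l\le n$, with the following property. For each $v\in\{1,\dots,n\}^q$, some $S_v\in\mathcal S$ contains exactly $x_0,x_{1,v_1},\dots,x_{q,v_q}$ among these points.

**Theorem 2.** *Consider the h-cATE or v-cATE, with $N\ge2$ and $\kappa\in[2,\infty]$.*

*(a) For every class $\mathcal S$ and every $I$,*
$$
1\wedge\sqrt{\frac{V+\log W}{I}}\ \lesssim\ R\ \lesssim\ 1\wedge\sqrt{\frac{V\log(eW)}{I}},
$$
*and $\widehat\Delta$ satisfies the upper bound.*

*(b) For $N\ge3$, and with constants that also depend on $\mathcal S$,*
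$$
R\asymp1\wedge\sqrt{\frac{g(N)}I},\qquad
g(N)=\begin{cases}1,&h<\infty,\\ \log\log N,&h=\infty,\ s<\infty,\\ \log N,&s=\infty.\end{cases}
$$

*(c) If $N\ge3$ and $\mathcal S$ has a $q$-fold star of width $N-1$, then $R\gtrsim1\wedge(q\log N/I)^{1/2}$.*

The lower bounds use equal cluster-period sizes, so the overall individual-average and cluster-average effects coincide. The subgroups used have prevalence at least one half and appear in every cluster-period. The difficulty comes from renormalization: a subgroup that is common overall can be rare in some clusters, where a few members carry a whole cluster's weight.

### 3.3 The sharp critical value

We now ask how far standard errors must be inflated for a cluster-average estimand. The influence function of the ratio estimator is
$$
\varphi_S=\{F_S-\Delta(S)D_S\}/PD_S .
$$
Take $m=0$, fix a floor $0<\sigma_0\le(2T)^{-1/2}$, and put $\sigma_P(S)=\max\{(P\varphi_S^2)^{1/2},\sigma_0\}$. The *minimax critical value* $K_N$ is the infimum of the $K$ for which some sequence of estimators satisfies
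$$
\liminf_{I\to\infty}\ \inf_{P\in\mathcal P(N,\infty)}P\Big\{|\widetilde\Delta(S)-\Delta(S)|\le\frac{K\sigma_P(S)}{\sqrt I}\ \text{ for all }S\in\mathcal S_P\Big\}\ge1-\gamma. \tag{1}
$$

Two counting functions govern $K_N$. Let $\mathcal S_x=\{S\in\mathcal S:x\in S\}$. For an ordered list $L$ of points, let $f_L(S)$ be the position of its first entry in $S$, or $\infty$ if there is none. Define
$$
\Phi_r(n)=\max_{x,\ |A|\le n}\#\{S\cap A:\ S\in\mathcal S_x,\ |S\cap A|\le r\},
$$
$$
\Lambda_q(n)=\max_{x,\,L_1,\dots,L_q}\#\{(f_{L_1}(S),\dots,f_{L_q}(S)):\ S\in\mathcal S_x\},
$$
where the lists have length at most $n$. Their growth exponents are
$$
\alpha=\sup_r\limsup_{n\to\infty}\frac{\log\Phi_r(n)}{\log n},\qquad
\beta=\sup_q\limsup_{n\to\infty}\frac{\log\Lambda_q(n)}{\log n}.
$$
Both are at most $V$ by Sauer's lemma. The first count is an anchored form of the shallow-set count in computational geometry (Clarkson and Shor, 1989).

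**Theorem 3.** *For the h-cATE or v-cATE and every class $\mathcal S$:*

*(a)* $\displaystyle\limsup_{N\to\infty}\frac{K_N^2}{2\log N}=\alpha$.

*(b) If $s<\infty$, then* $\displaystyle\limsup_{N\to\infty}\frac{K_N^2}{2\log\log N}=\beta$.

*The estimator $\widehat\Delta$ attains both upper bounds. The limit superior in (a) is a limit if $\log\Phi_r(n)/\log n\to\alpha$ for some $r$. The one in (b) is a limit if $\log\Lambda_q(n)/\log n\to\beta$ for some $q$.*

When these limits exist and are positive, the worst-case correction is, to first order, a Bonferroni correction for $N^\alpha$ or $(\log N)^\beta$ comparisons. The exponents do not depend on the design, the prevalence bound or the confidence level.

## 4 Application to common subgroup classes

The following table takes $\kappa=2$ and $N\ge3$ in the two risk columns. An entry $G$ there means $R\asymp1\wedge(G/I)^{1/2}$, with constants free of $d$. The last column gives the asymptotic equivalent of $K_N^2$.

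| Subgroup class | $V$ | Linear risk | Cluster-average risk | $K_N^2$ |
|---|---|---|---|---|
| Upper thresholds on one score | $1$ | $1$ | $\log\log N$ | $2\log\log N$ |
| Intervals of one score | $2$ | $1$ | $\log\log N$ | $4\log\log N$ |
| Unions of $d\ge2$ intervals | $2d$ | $1+d/N$ | $d\log N$ | $2(d-1)\log N$ |
| Half-spaces in $\mathbb R^d$, $d\ge2$ | $d+1$ | $1+d/N$ | $d\log N$ | $2\lfloor d/2\rfloor\log N$ |

**Thresholds.** The sets are nested, so $s=1$. Increasing sequences give ladders of every length. Also $n\le\Lambda_q(n)\le qn+1$, so $\beta=1$.

**Intervals.** A star has at most one point on each side of its anchor, so $s=2$, while $h=\infty$. One list on each side of the anchor, ordered from the outside inward, gives $\Lambda_2(n)\ge n^2$. Hence $\beta=2$.

**Unions of intervals.** Reserving one interval for the anchor gives $(d-1)$-fold stars of every width. Among traces of size at most $r$ on $n$ points, the anchor's interval has $O(r^2)$ choices and each other interval has $O(nr)$. Hence $\alpha=d-1$.

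**Half-spaces.** We adapt the configuration of Sabato and Tishby (2012). Let $q=\lfloor d/2\rfloor$ and choose distinct angles $\theta_l\in(-\pi/4,\pi/4)$. Let $x_{a,l}$ be the unit vector at angle $\theta_l$ in coordinates $(2a-1,2a)$, and let $x_0=(2,0,\dots,0)$. The half-spaces $\{x:\langle x,\sum_ax_{a,v_a}\rangle\ge1\}$ give a $q$-fold star of any width. Conversely, for fixed $r$ and $d$, half-spaces cut out $O(n^{\lfloor d/2\rfloor})$ subsets of size at most $r$ from $n$ points (Clarkson and Shor, 1989). Hence $\alpha=\lfloor d/2\rfloor$.

## 5 Discussion

The choice of estimand has a direct consequence for trial size. Consider a search over linear scores in $d\ge2$ covariates, with $\kappa=2$ and $N\ge d$. A small simultaneous error $\varepsilon$ requires order $\varepsilon^{-2}$ clusters for individual-average effects, and order $\varepsilon^{-2}d\log N$ clusters for cluster-average effects. Investigators who want clusters to count equally overall can use the restricted cluster-average estimand, which has the faster rate. It answers a different question, since it weights each cluster by its own prevalence of the subgroup.

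Bayesian working models can be used in Theorems 1 and 2. The upper bounds are uniform in $m$, so one may use a truncated posterior mean fitted on the other half of the clusters and apply the proofs conditionally to each half. We do not treat a posterior fitted and evaluated on the same clusters.

The results have several limits. They are worst-case statements, and a particular trial or a specified selection rule may permit smaller corrections. At finite $N$, the bounds in Theorem 2(a) can differ by a factor of order $\sqrt V$. Theorem 3 is a first-order, iterated limit, and we have not studied its numerical accuracy with few clusters. Dependence on $p$, unbounded outcomes and fixed allocation counts are left open.

# Supplementary Materials

## Preliminaries: standard tools and conventions

We use four standard facts.

**(P1) Packing** (Haussler, 1995). Let $\nu$ be a measure of mass at most $w$, where $w\ge1$, and let $0<\varepsilon\le1$. A subfamily of $\mathcal S$ whose distinct members satisfy $\nu(S\triangle S')\ge\varepsilon$ has at most $e(V+1)(2ew/\varepsilon)^V$ members.

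**(P2) Nets** (Blumer et al., 1989). For any probability measure, some set of at most $C(V/p)\log(1/p)$ points meets every $S\in\mathcal S$ of measure at least $p$. Hence $\mathcal S_P$ is covered by at most $CV$ classes $\mathcal S_x$.

**(P3) Maximal inequalities** (van der Vaart and Wellner, 1996, Chapters 2.2, 2.6 and 2.14). For fixed $c_l,x_l$ and independent fair signs $\xi_l$,
$$
\mathbb E\sup_S\Big|\sum_l\xi_lc_l\mathbb I(x_l\in S)\Big|\le C\Big(V\sum_lc_l^2\Big)^{1/2}.
$$
Suppose a class bounded by $C$ has log covering numbers at most $G\log(e/\varepsilon)$ in every $L_2(Q)$, for $0<\varepsilon\le1$ and some $G\ge1$. Then the expected supremum of $|\mathbb P_I-P|$ over that class is at most $C(G/I)^{1/2}$.

**(P4) Lower bounds** (Tsybakov, 2009, Chapter 2). Suppose that for each $\delta\in(0,1/2]$ the model contains $M\ge2$ laws with a common covariate distribution and two properties:

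- their effects are pairwise $c\delta$ apart in supremum norm on $\mathcal S_P$;
- their pairwise one-cluster Kullback–Leibler divergences are at most $CG\delta^2$.

Then $R\gtrsim1\wedge\{\log M/(GI)\}^{1/2}$, by Fano's inequality, or Le Cam's for bounded $M$. We combine this with the Gilbert–Varshamov bound: for $n\ge2$, the set $\{1,\dots,n\}^q$ contains at least $\max(2,n^{cq})$ words at pairwise Hamming distance at least $q/4$.

**Reduction for upper bounds.** The v-iATE is handled one period at a time. For the other estimands, $F_S$ and $D_S$ are bounded by $C$, and $PD_S\ge c$ on $\mathcal S_P$. Considering separately whether $\mathbb P_ID_S\ge PD_S/2$ gives
$$
|\widehat\Delta(S)-\Delta(S)|\lesssim|(\mathbb P_I-P)F_S|+|(\mathbb P_I-P)D_S|,\qquad S\in\mathcal S_P. \tag{A1}
$$
The left side is also at most 4.

**Conventions for lower bounds.** All sizes equal $N$, and $Y_{jk}(0)=0$. Unless specified otherwise, $Y_{jk}(1)=0$. A *sign with mean $\theta$* is a $\pm1$ variable with that mean. Two such laws with means in $[0,\delta]$, where $\delta\le1/2$, have divergence at most $C\delta^2$.

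Periods 1 and $J$ contain only individuals at the anchor. In Appendices 1 and 2, all roll-out periods of a cluster have identical covariates and potential outcomes. Horizontal and vertical estimands then coincide, and it suffices to bound divergences for the full data of one period.

Place every individual at one point of a nonempty subgroup, and let $Y(1)$ be a cluster-wide sign with mean $0$ or $\delta$. Then (P4) gives $R\gtrsim I^{-1/2}$ for every estimand and every $\kappa$.

## Appendix 1. Proofs of Theorem 1 and Corollary 1

**Upper bound.** By (A1), it suffices to treat, for a single period,
$$
G_S=w_j\sum_k\mathbb I(X_{jk}\in S)\zeta_{jk}.
$$
Here $\zeta_{jk}$ is $\psi_{jk}$ or 1. The member weight $w_j$ depends only on the sizes and satisfies $w_j\le B/N$.

The variable $G_S$ is the conditional mean of $w_jN_j\mathbb I(X_{jk}\in S)\zeta_{jk}$ at a uniformly chosen $k$. Jensen's inequality reduces the problem to one individual per cluster. Symmetrization and (P3) then give
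$$
\mathbb E\sup_{S\in\mathcal S}|(\mathbb P_I-P)G_S|\lesssim(V/I)^{1/2}.
$$

For finite $\kappa$, let $\overline G_S$ be the conditional mean of $G_S$ given $U$ and the adoption time. Conditionally on these variables for all clusters, $\sum_iG_{iS}$ has at most $IN$ independent terms, each bounded by $C/N$. Symmetrization and (P3) give
$$
\mathbb E\sup_S|\mathbb P_I(G_S-\overline G_S)|\lesssim\{V/(IN)\}^{1/2}.
$$

As a function of $S$, $\overline G_S$ is a signed measure dominated by $C\mu_{U,j}$. Its density $u$ with respect to $\mu_j$ therefore satisfies $\mathbb E\|u\|^2_{L_2(\mu_j)}\le C\kappa$. By Cauchy–Schwarz and independence of clusters,
$$
\mathbb E\sup_S|(\mathbb P_I-P)\overline G_S|\le\mathbb E\Big\|\frac1I\sum_i(u_i-\mathbb Eu)\Big\|_{L_2(\mu_j)}\lesssim(\kappa/I)^{1/2}.
$$
These three bounds prove the upper bound.

**Lower bound.** The case $V=1$ follows from $R\gtrsim I^{-1/2}$. Otherwise, take shattered points $x_0,\dots,x_n$ with $1\le n\le V-1$. For $v\in\{0,1\}^n$, consider two constructions.

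1. Take $n=V-1$. Individuals independently fall at $x_0$ with probability $1/2$ and at each other $x_l$ with probability $1/(2n)$. At $x_l$, the outcome $Y(1)$ is an independent sign with mean $\delta v_l$. The case-mix index is 1, and divergences are at most $CN\delta^2$.
2. Take $n=\lfloor\min(V-1,\kappa)\rfloor$. A cluster draws a uniform type $l\in\{1,\dots,n\}$ and one sign with mean $\delta v_l$. Individuals independently fall at $x_0$ or $x_l$ with equal probability. Those at $x_l$ share that sign as $Y(1)$. The case-mix index is at most $n$, and divergences are at most $C\delta^2$.

Restrict $v$ to a Gilbert–Varshamov code. For distinct $v,v'$, after exchanging them if necessary, the set $E=\{l:v_l=1,v'_l=0\}$ has at least $n/8$ elements. Choose $S$ with trace $\{x_0\}\cup\{x_l:l\in E\}$. Then $S\in\mathcal S_P$, and
$$
\Delta_{v'}(S)=0,\qquad \Delta_v(S)=\frac{\delta|E|}{n+|E|}\ge\frac\delta9 .
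$$
By (P4), the two constructions give lower bounds of order $1\wedge\{V/(IN)\}^{1/2}$ and $1\wedge\{\min(V,\kappa)/I\}^{1/2}$. Their maximum has the claimed order. ∎

**Proof of Corollary 1.** Let $Q=\sup_{S,|t|\le2}|(\mathbb P_I-P)(F_S-tD_S)|$, and let $\widehat\rho$ be the Rademacher average in $\widehat r$. Symmetrization gives $\mathbb E(Q-2\widehat\rho)\le0$. Replacing one cluster changes $Q-2\widehat\rho$ by at most $6b/I$. The bounded-differences inequality therefore gives $P(Q>\widehat r)\le\gamma$. Taking $t=\Delta(S)$ proves coverage.

Finally, $\mathbb E\widehat\rho\le2\mathbb EQ+bI^{-1/2}$ by desymmetrization. The empirical-process bounds above hold over all of $\mathcal S$, so they give the bound on $\mathbb E\widehat r$. ∎

## Appendix 2. Proof of Theorem 2

### A random-list representation

A *block* is a cluster-period for the v-cATE, and the union of a cluster's roll-out periods for the h-cATE. It contains at most $TN$ individuals.

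Given a law $Q$ of clusters, draw a cluster, choose one of its blocks uniformly, and order the block's individuals uniformly at random. Let $L$ be the resulting list of covariates, and define
$$
d_Q(S,S')=\Pr\{f_L(S)\ne f_L(S')\}.
$$
This is the mean within-block Jaccard distance, in the representation of Broder (1997).

When the block contains members of $S$, the first of them is uniform among all of them. A block's subgroup mean is therefore the expected value at its first member, taken as zero if there is none. It follows that
$$
Q(F_S-F_{S'})^2+Q(D_S-D_{S'})^2\le C\,d_Q(S,S'). \tag{A2}
$$

**Lemma 1.** *For every $x$, $Q$ and $0<\varepsilon\le1$, an $\varepsilon$-separated subfamily of $(\mathcal S_x,d_Q)$ has log cardinality at most $CV\log(eW/\varepsilon)$. The same holds for $\mathcal S$ with $N$ in place of $W$.*

*Proof.* Call a finite position $t$ *exposed* if $t=f_L(S)$ for some $S\in\mathcal S_x$. The exposed entries, in order, form a ladder with anchor $x$. So there are at most $h$ of them.

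Next we use backwards analysis (Seidel, 1993). Condition on the unordered set of the first $t$ individuals. Consider those whom some $S\in\mathcal S_x$ includes while excluding the other $t-1$. Their covariates form a star, so there are at most $s$ of them. Position $t$ is exposed exactly when one of them comes last, which has probability at most $s/t$. Summing over $t$,
$$
\mathbb E\,\#\{\text{exposed positions}\}\le\min\{h,\ s(1+\log TN),\ TN\}\le CW. \tag{A3}
$$

Let $\nu(A)$ be the expected number of exposed entries in $A$. If $S,S'\in\mathcal S_x$ and $f_L(S)\ne f_L(S')$, then the smaller position is exposed and its entry lies in $S\triangle S'$. Thus $d_Q(S,S')\le\nu(S\triangle S')$, and (P1) proves the first claim. For the second, let $\nu$ count every entry. ∎

### Upper bound

By (P2), the first bound of Lemma 1 also holds for $\mathcal S_P$, with a larger constant. By (A2), we may apply (P3) to $\{F_S\}$ and $\{D_S\}$, $S\in\mathcal S_P$, with $G=CV\log(eW)$. Then (A1) gives the upper bound in (a).

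### Lower bounds

In each construction, a cluster is of type 0 or type 1 with equal probability. Type 0 has all its individuals at the anchor $x_0$. Type 1 has the case mix described below. Hence the case-mix index is at most 2, and every subgroup containing $x_0$ belongs to $\mathcal S_P$.

**The term $V$.** We may assume $V\ge3$. Take shattered points $x_0,x_*,x_1,\dots,x_n$, with $n=V-2$. A type 1 cluster has one individual at $x_0$ and $N-2$ at $x_*$. Its last individual is at a uniformly chosen $x_l$, with $Y(1)$ a sign with mean $\delta v_l$. Divergences are at most $C\delta^2$.

Choose the code and the sets $E$ and $S$ as in Appendix 1, with $x_*\notin S$. Then $\Delta_{v'}(S)=0$ and $\Delta_v(S)=\delta|E|/(4n)\ge\delta/32$. By (P4), $R\gtrsim1\wedge(V/I)^{1/2}$.

**The term $\log W$.** We use two compositions for type 1.

- For a star of length $n=n_1=\min(s,N)$, spread the $N$ individuals over $x_1,\dots,x_n$, with at least one at each point.
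- For a ladder of length $n=n_2=\min(h,\lfloor\log_2N\rfloor)$, put $2^{n-l}$ individuals at $x_l$ for $l\ge2$, and the rest at $x_1$.

In either composition, at least half of the members of $S_v$ are at $x_v$. Let all individuals at $x_l$ share a sign as $Y(1)$, independently over $l$. These signs are part of $U$. Under hypothesis $v\in\{1,\dots,n\}$, the sign at $x_v$ has mean $\delta$ and the others have mean zero.

For $v'<v$ we have $x_{v'}\notin S_v$. Hence $\Delta_{v'}(S_v)=0$, while $\Delta_v(S_v)\ge\delta/4$. Divergences are at most $C\delta^2$, so (P4) gives $R\gtrsim1\wedge(\log n/I)^{1/2}$ for both $n_1$ and $n_2$.

If $n_2=h$, then $W\le n_2$. Otherwise $W\le n_1(1+\log N)\le Cn_1n_2$. Together with $R\gtrsim I^{-1/2}$, this completes (a). Part (b) follows by evaluating $W$ in the three cases.

**Part (c).** A type 1 cluster has one individual at $x_0$. Its remaining individuals are indexed by $l\le N-1$. Individual $l$ falls at $x_{a,l}$, with $a$ uniform on $\{1,\dots,q\}$ and independent across individuals. Under hypothesis $v$, this individual's $Y(1)$ is an independent sign with mean $\delta\,\mathbb I(l=v_a)$. The expected number of individuals with nonzero mean is one, so divergences are at most $C\delta^2$.

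Given that an individual is at $x_{a,v_a}$, the expected number of members of $S_v$ in the period is at most 3. Jensen's inequality gives
$$
\Delta_v(S_v)-\Delta_{v'}(S_v)\ge\frac{\delta}{6q}\,\#\{a:v_a\ne v'_a\}.
$$
Apply (P4) to a Gilbert–Varshamov code in $\{1,\dots,N-1\}^q$. ∎

## Appendix 3. Proof of Theorem 3

### The sharp packing exponent

The upper bound requires replacing the exponent $V$ in Lemma 1 by $\alpha$ or $\beta$. Shallow packing bounds (Dutta et al., 2016) concern sets that are small under one measure. Here a subgroup can have a different size in every cluster. We first reduce the problem to a fixed number of clusters, using the entropy-conditioning idea of Montanari (2008).

Let $\mathcal F\subset\mathcal S_x$ be $\varepsilon$-separated under $d_P$, with $0<\varepsilon\le1$. Draw $S$ uniformly from $\mathcal F$. Independently, draw independent random lists $L_1,L_2,\dots$ under $P$. Write $t_a=f_{L_a}(S)$, and let
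$$
H_q=H(t_1,\dots,t_q\mid L_1,\dots,L_q)
$$
be the conditional Shannon entropy.

**Lemma 2.** *For every $q\ge1$,*
$$
\log|\mathcal F|\le\Big(1+\frac{CV}{\varepsilon q}\Big)H_q+\frac{CV}\varepsilon .
$$

*Proof.* We first prove a cruder bound for any nonempty $\mathcal F'\subset\mathcal F$. Take $S$ uniform on $\mathcal F'$, and put
$$
u=H\{f_L(S)\mid L\},\qquad y=8(u+1)/\varepsilon .
$$
Call a value $t$ *heavy* for $L$ if $\Pr\{f_L(S)=t\mid L\}\ge e^{-y}$. There are at most $e^y$ heavy values. By Markov's inequality, $f_L(S)$ fails to be heavy with probability at most $u/y\le\varepsilon/8$. Hence, for at least half of the sets in $\mathcal F'$, the failure probability over $L$ is at most $\varepsilon/4$.

Take two distinct such sets $S,S'$. With probability at least $\varepsilon/2$, their first positions differ and both are heavy. The smaller position is then finite, and its entry lies in $S\triangle S'$. Let $\nu(A)$ be the expected number of entries in $A$ at heavy positions. This measure has mass at most $e^y$, and $\nu(S\triangle S')\ge\varepsilon/2$. By (P1),
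$$
\log|\mathcal F'|\le CV(1+u)/\varepsilon. \tag{A4}
$$

Now let $S$ be uniform on $\mathcal F$. Given $(L_a,t_a)_{a\le q}$, it is uniform on a subfamily $\mathcal F'$ and independent of $L_{q+1}$. The chain rule gives
$$
\log|\mathcal F|=H_q+\mathbb E\log|\mathcal F'|,\qquad\mathbb Eu=H_{q+1}-H_q .
$$
The increments $H_{q+1}-H_q$ are nonincreasing, by exchangeability and because conditioning reduces entropy. Hence $\mathbb Eu\le H_q/q$. Averaging (A4) proves the lemma. ∎

**Lemma 3.** *Fix $q$. Uniformly in $P$, $x$ and $\mathcal F$, as $N\to\infty$, we have $H_q\le\{\alpha+o(1)\}\log N$. If $s<\infty$, then also $H_q\le\{\beta+o(1)\}\log\log N$.*

*Proof.* Put $b_a=\lceil\log_2t_a\rceil$, with $b_a=\infty$ if $t_a=\infty$. Keep the first $2^{b_a}$ entries of $L_a$, or all of them if there are fewer. Keep none if $b_a=\infty$. Let $A$ be the set of retained covariate values. Then $|A|\le qTN$. Given the lists and the $b_a$, the set $A$ is known and $S\cap A$ determines every $t_a$.

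Fix $r\ge1$. Condition on $S$ and on the block behind $L_a$, and suppose this block has more than $r$ members of $S$. The position $t_a$ and the next $r$ spacings between members are exchangeable. Since $2^{b_a}<2t_a$, retaining more than $r$ members forces $t_a$ to be strictly the largest of these $r+1$ variables. This has probability at most $1/(r+1)$.

Thus $|S\cap A|\le qr$ outside an event of probability at most $q/(r+1)$. Conditioning on the $b_a$ and on the indicator of this event gives
$$
H_q\le q\log(3+\log_2TN)+\log2+\log\Phi_{qr}(qTN)+\frac{q^2}{r+1}\log(TN+1).
$$
Divide by $\log N$, let $N\to\infty$, and then let $r\to\infty$. This proves the first claim.

For the second, delete all unexposed entries from the lists. First positions in the shortened lists determine the $t_a$. If $n'$ entries remain in total, then $(t_1,\dots,t_q)$ takes at most $\Lambda_q(n'+1)$ values. For every $\eta>0$, we have $\log\Lambda_q(n)\le(\beta+\eta)\log n+O(1)$, with a constant depending on $q,\eta,\mathcal S$. Jensen's inequality and (A3) yield
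$$
H_q\le(\beta+\eta)\log\{1+qs(1+\log TN)\}+O(1).
$$
Letting $\eta\downarrow0$ completes the proof. ∎

Let $M_N(\varepsilon)$ be the largest size of an $\varepsilon$-separated subfamily of $(\mathcal S_P,d_P)$, over all $P$. Combine (P2) with Lemmas 2 and 3, letting first $N$ and then $q$ tend to infinity. For each fixed $\varepsilon$,
$$
\log M_N(\varepsilon)\le\{\alpha+o(1)\}\log N,\qquad
\log M_N(\varepsilon)\le\{\beta+o(1)\}\log\log N\ \text{ if }s<\infty. \tag{A5}
$$

### Upper bound on $K_N$

Fix $N$. By Lemma 1 and (A2), the bounded class $\{F_S,D_S:S\in\mathcal S\}$ has a finite uniform entropy integral. It is therefore Donsker uniformly in $P$ (van der Vaart and Wellner, 1996, Theorem 2.8.3). Let $\mathbb G_P$ be its Gaussian limit.

Truncation can only reduce the error, so when $\mathbb P_ID_S>0$,
$$
\sqrt I\,|\widehat\Delta(S)-\Delta(S)|\le\frac{PD_S}{\mathbb P_ID_S}\,\big|\sqrt I(\mathbb P_I-P)\varphi_S\big|.
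$$
The ratio tends to one in probability, uniformly in $P$ and $S\in\mathcal S_P$. The supremum of the last factor divided by $\sigma_P(S)$ is a $C$-Lipschitz function of the empirical process.

Put $\Gamma_S=\mathbb G_P\varphi_S/\sigma_P(S)$. It follows that $\widehat\Delta$ satisfies (1) whenever $K$ exceeds the supremum over $P$ of the $(1-\gamma)$-quantile of $\sup_{S\in\mathcal S_P}|\Gamma_S|$.

Each $\Gamma_S$ has variance at most one. By (A2) and $PD_S\ge c$, replacing $S$ by $S'$ changes each of $PD_S$, $\Delta(S)$, $\varphi_S$ (in $L_2(P)$) and $\sigma_P(S)$ by at most $Cd_P(S,S')^{1/2}$. Since $\sigma_P\ge\sigma_0$,
$$
\mathbb E(\Gamma_S-\Gamma_{S'})^2\le Cd_P(S,S').
$$

Apply the Gaussian maximal inequality on a maximal $\varepsilon$-separated set. Bound the remaining increments by Dudley's entropy integral, using Lemma 1 and (P2). Gaussian concentration converts the expectation into a quantile, and we obtain
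$$
K_N\le\sqrt{2\log\{2M_N(\varepsilon)\}}+C\sqrt{\varepsilon V\log(eW/\varepsilon)}+C .
$$
We always have $W\le N$, and $W\le s(1+\log N)$ when $s<\infty$. Use (A5), let $N\to\infty$, and then let $\varepsilon\downarrow0$. This proves both upper bounds.

### Lower bound on $K_N$

**Step 1: cluster compositions.** We construct $q$ compositions of $N$ individuals, each divided into at most $n+1$ nonempty groups. We also construct a set of words $\mathcal V\subset\{1,\dots,n+1\}^q$ and subgroups $S_v\in\mathcal S_x$, $v\in\mathcal V$, with a common anchor $x$. Write $c_{al}(v)$ for the fraction of the members of $S_v$ in composition $a$ who belong to group $l$. The construction will ensure
$$
c_{a,v_a}(v)\ge1-1/n . \tag{A6}
$$

For part (a), we may assume $\alpha>0$. Fix $r$, take $n=N$, and choose $x$ and $A$ attaining $\Phi_r(N)$. We need only consider $N$ with $\Phi_r(N)>r+1$. Some size $q\in\{1,\dots,r\}$ is then shared by at least $\Phi_r(N)/(r+1)$ traces.

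Assign the points of $A$ independently and uniformly to $q$ parts. A trace of size $q$ has one point in every part with probability $q!/q^q$. Fix a partition for which at least this fraction of the traces do so, and let $\mathcal V$ encode those traces. Composition $a$ has one nonempty group at each point of part $a$. Then $c_{a,v_a}(v)=1$ and $|\mathcal V|\ge c_r\Phi_r(N)$, where $c_r>0$ depends only on $r$.

For part (b), fix $q$ and let $n$ be the largest integer with $1+n+\dots+n^n\le N$. Then $\log n\sim\log\log N$, and every large integer $n$ occurs. Choose $x$ and lists attaining $\Lambda_q(n)$. Pad each list to length $n+1$ with copies of $x$.

Composition $a$ has $n^{n+1-l}$ individuals at entry $l$ of list $a$, with any surplus added to the first group. Let $\mathcal V$ be the set of first-position vectors. Then $|\mathcal V|=\Lambda_q(n)$, and the geometric group sizes give (A6).

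**Step 2: a regular tree.** Let $\ell=1+\log(n+1)$ and $\mathcal V_q=\mathcal V$. Suppose a set $\mathcal V_a$ of words of length $a$ has been defined. Let $n_b$ be the number of prefixes of length $a-1$ with at least $b$ extensions in $\mathcal V_a$.

Since $\sum_{b\le n+1}n_b=|\mathcal V_a|$, some $b_a$ satisfies $b_an_{b_a}\ge|\mathcal V_a|/\ell$. Let $\mathcal V_{a-1}$ consist of those $n_{b_a}$ prefixes. Iterating down to the empty word gives
$$
\Xi:=\sum_a\log b_a\ge\log|\mathcal V|-q\log\ell . \tag{A7}
$$
We may assume $\Xi>0$. Put $\lambda_a=(\log b_a)/\Xi$. This matches variances to branching entropies, as in the generalized random energy model (Derrida, 1985).

**Step 3: a parametric submodel.** With probability $1/2$, a cluster has all its individuals at $x$ and zero outcomes. With probability $\lambda_a/2$, it has composition $a$ in every roll-out period. Types with $\lambda_a=0$ are omitted. In period $j$, group $l$ shares a sign $y_{jal}$ with mean $\theta_{jal}$ as $Y(1)$. All signs are independent. Every $S_v$ belongs to $\mathcal S_P$, and for both cluster-average estimands,
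$$
\Delta_\theta(S_v)=\sum_{j,a,l}\frac{\lambda_a}{2T}c_{al}(v)\theta_{jal}.
$$

Reveal the cluster types and group labels, which can only help an estimator. At $\theta=0$, the scores $Z_j\mathbb I(\text{type }a)y_{jal}$ are orthogonal and have variances $\pi_j\lambda_a/2$. The efficient influence function is therefore
$$
\frac1T\sum_{j,a,l}\frac{Z_j}{\pi_j}\mathbb I(\text{type }a)\,c_{al}(v)\,y_{jal}=\varphi_{S_v}.
$$
The corresponding Gaussian vector is $(\varsigma\Gamma'_v)_{v\in\mathcal V}$, where
$$
\varsigma^2=\frac1{2T^2}\sum_j\frac1{\pi_j}\ge\sigma_0^2,\qquad
\Gamma'_v=\sum_a\sqrt{\lambda_a}\sum_lc_{al}(v)g_{al},
$$
and the $g_{al}$ are independent standard normal variables. Each $\Gamma'_v$ has variance at most one. Hence $\sigma_P(S_v)\le\varsigma$ at $\theta=0$.

In a smooth parametric model, the local asymptotic minimax risk for a bowl-shaped loss is at least the expected loss of the efficient Gaussian vector (van der Vaart, 1998, Theorem 8.11). Suppose $K$ satisfies (1), and take $K'>K$. Apply this theorem to the loss $\mathbb I(\|u\|_\infty>K'\varsigma)$. Since $\sigma_P(S_v)$ is continuous in $\theta$,
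$$
\Pr\Big(\max_v|\Gamma'_v|>K'\Big)\le\gamma .
$$
Gaussian concentration now gives $K_N\ge\mathbb E\max_v\Gamma'_v-C$.

**Step 4: the Gaussian maximum.** By (A6), $\Gamma'_v$ differs from $\sum_a\sqrt{\lambda_a}\,g_{a,v_a}$ by at most $(2\sqrt q/n)\max_{a,l}|g_{al}|$. The expectation of this bound is at most a constant $C_q$.

Choose $v$ one coordinate at a time. At level $a$, maximize $g_{a,v_a}$ over $b_a$ extensions in $\mathcal V_a$ of the prefix already chosen. These variables are independent of that prefix. The expected maximum of $b$ independent standard normal variables is at least $(2\log b)^{1/2}-C$. Hence
$$
K_N\ge\sum_a\sqrt{2\lambda_a\log b_a}-C_q=\sqrt{2\Xi}-C_q .
$$

By (A7), in part (a) we have $\Xi\ge\log\Phi_r(N)-O(\log\log N)$. In part (b) we have $\Xi\ge\log\Lambda_q(n)-O(\log\log n)$. Take limits superior, and then the supremum over $r$ or $q$. This proves both lower bounds. If the relevant counting exponent is a limit, the same inequalities give the claimed limit for $K_N$. ∎
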